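# BEST BREGMAN APPROXIMATION WITHOUT UNIFORM SMOOTHNESS: ONE MONOTONE OPERATOR VERSUS TWO

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Haugazeau-type proximal method of Bauschke and Combettes constructs the Bregman projection of a point onto the common zeros of maximal monotone operators in a reflexive Banach space. Its analysis assumes that the gradient of the Legendre kernel is uniformly continuous on bounded sets. For one operator, this assumption is shown to be superfluous, even with inexact steps, provided that the kernel is sequentially consistent, a zero lies in the interior of its domain, and the step sizes are bounded away from zero. For two operators it cannot be omitted: with unit steps and a strongly convex $C^\infty$ kernel on $\ell_2$, the iterates can converge weakly to an infeasible point.

## 1. Problem statement

Let $\mathcal X$ be a reflexive real Banach space, let $f\colon\mathcal X\to\,]-\infty,+\infty]$ be a lower semicontinuous (l.s.c.) convex function which is Legendre in the sense of [1, Def. 5.2], and put $U=\operatorname{int}\operatorname{dom}f$. For $x\in\mathcal X$ and $y\in U$, set
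$$D(x,y)=f(x)-f(y)-\langle x-y,\nabla f(y)\rangle .$$
Let $(A_i)_{i\in I}$ be a countable family of maximal monotone operators from $\mathcal X$ to $2^{\mathcal X^*}$, and suppose throughout that
$$x_0\in U,\qquad U\cap\bigcap_{i\in I}A_i^{-1}0\neq\varnothing,\qquad S=\overline{\operatorname{dom}}\,f\cap\bigcap_{i\in I}A_i^{-1}0. \tag{1.1}$$
The problem is to construct the $D$-projection $\overline x$ of $x_0$ onto $S$, i.e., the minimizer of $D(\cdot,x_0)$ over $S$.

For $x,u\in U$, let $H(x,u)=\{y\in\mathcal X\mid\langle y-u,\nabla f(x)-\nabla f(u)\rangle\le0\}$. Given a control $\mathrm i\colon\mathbb N\to I$ and step sizes $\gamma_n>0$, Bauschke and Combettes [2, Algorithm 5.5] iterate
$$u_n=(\nabla f+\gamma_nA_{\mathrm i(n)})^{-1}\nabla f(x_n),\qquad x_{n+1}=\operatorname*{argmin}_{H(x_0,x_n)\cap H(x_n,u_n)}D(\cdot,x_0). \tag{1.2}$$
Their analysis uses the next condition and the first of the next two notions.

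**Condition 1.1.** For every $i\in I$ there is an integer $M_i>0$ such that $\mathrm i$ takes the value $i$ on every block of $M_i$ consecutive integers.

**Definition 1.2.** The function $f$ is *(sequentially) consistent* if $D(y_n,z_n)\to0$ implies $y_n-z_n\to0$ whenever $(y_n)$ and $(z_n)$ lie in $U$ and $(z_n)$ is bounded. It is *weakly consistent* if the same premises imply $y_n-z_n\rightharpoonup0$.

By [2, Cor. 5.7], $x_n\to\overline x$ if Condition 1.1 holds, $\inf\gamma_n>0$, $f$ is consistent, and
$$\nabla f\text{ is uniformly continuous on bounded sets.}\tag{1.3}$$
The corresponding results of [2] for projections and subgradient projections do not require (1.3), and this hypothesis forces $\operatorname{dom}f=\mathcal X$ [2, Remark 5.8]. We ask whether resolvents really need it.

Method (1.2) descends from those of Haugazeau [9] and of Solodov and Svaiter [16] in Hilbert spaces. To our knowledge, all its convergence proofs in general Banach spaces involve some uniform smoothness. Kamimura and Takahashi [10] treat one operator and $f=\|\cdot\|^2/2$ in a uniformly convex and uniformly smooth space. Hypotheses such as (1.3) appear in [5, 7, 13], and the demiclosedness principle for resolvents in [11] assumes a uniformly Gâteaux differentiable norm. Ohsawa and Takahashi [12] need only a smooth, uniformly convex space, but their algorithm is a different one, built on metric resolvents and metric projections.

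The answer turns out to depend on the number of operators.

- **One operator** (Theorem 4.1). If $\inf\gamma_n>0$ and $f$ is weakly consistent, then $D(x_n,\overline x)\to0$. If $f$ is consistent, then $x_n\to\overline x$. Neither (1.3) nor full domain is needed, and relative errors are allowed.
- **Two operators** (Theorem 4.2). The conclusion of [2, Cor. 5.7] is false without (1.3), even for two subdifferentials used alternately with $\gamma_n\equiv1$ and a strongly convex $C^\infty$ kernel on a Hilbert space.

The usual proof passes from $u_n-x_n\to0$ to $\nabla f(u_n)-\nabla f(x_n)\to0$. Theorem 4.2 shows that this step can fail along an actual orbit. Our proof of Theorem 4.1 avoids it by following the Lagrange multipliers of the projection steps.

Section 2 collects the tools, and Section 3 describes orbits in terms of affine minorants of $f$. The two theorems are proved in Section 4. Section 5 gives applications, and shows that weak consistency cannot be omitted from Theorem 4.1.

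The symbols $\to$ and $\rightharpoonup$ denote strong and weak convergence. We write $\mathcal A$ for the space of continuous affine functions on $\mathcal X$, normed by the supremum of the modulus on the unit ball. Since $\mathcal A$ is isomorphic to $\mathbb R\times\mathcal X^*$, every bounded sequence in $\mathcal A$ has a subsequence converging pointwise to an element of $\mathcal A$.

## 2. Preliminaries

### 2.1. Legendre functions and monotone operators

We use the following facts from [1, Thm. 5.6, Lemma 7.3, Cor. 7.9]. The subdifferential $\partial f$ has domain $U$, where it reduces to the Gâteaux gradient. For $y\in U$, the function $D(\cdot,y)$ is coercive and vanishes only at $y$. It has a unique minimizer on every closed convex set that meets $U$, and this minimizer lies in $U$. In particular, $\overline x\in U$.

**Lemma 2.1** (Rockafellar [14, 15]). *Let $A$ and $B$ be maximal monotone operators on $\mathcal X$.*

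(i) *If $\operatorname{dom}A\cap\operatorname{int}\operatorname{dom}B\ne\varnothing$, then $A+B$ is maximal monotone.*

(ii) *Suppose that, for some $q\in\mathcal X$, one has $\langle y-q,y^*\rangle\ge0$ for all $(y,y^*)\in\operatorname{gr}A$ with $\|y\|$ large enough. Then $A$ has a zero. This applies if $\operatorname{dom}A$ is bounded.*

(iii) *The closure of $\operatorname{dom}A$ is convex.*

The resolvents in (1.2) are therefore well defined on $U$. Indeed, for $x\in U$ and $\gamma>0$, the operator $\partial f-\nabla f(x)+\gamma A_i$ is maximal monotone by (i). On its graph, $\langle y-\overline x,y^*\rangle\ge D(y,x)-D(\overline x,x)$. Hence it has a zero by (ii), which is unique by strict monotonicity.

### 2.2. Smooth interpolation

The counterexamples rely on a smoothed maximum, of the implicit Orlicz type familiar from renorming theory [6].

**Lemma 2.2.** *Let $Z$ be a bounded, countably infinite subset of a Hilbert space $\mathcal H$. For $z\in Z$, let $\varphi(z)\in\mathbb R$, $z^*\in\mathcal H$, and $\kappa_z>0$ be given, all bounded over $Z$, and set*
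$$q_z=\varphi(z)+\langle\cdot-z,z^*\rangle+\kappa_z\|\cdot-z\|^2 .$$
*Let $q_+$ and $q_-$ be sums of a continuous affine function and $\kappa_\pm\|\cdot\|^2$, where $\kappa_\pm>0$. Put $K=Z\cup\{+,-\}$ and suppose that:*

(a) *for every $k\in K$, $\ \inf\{\varphi(z)-q_k(z)\mid z\in Z,\ z\ne k\}>0$;*

(b) *for every $y\in\mathcal H$, $\ \overline{\lim}_{z}\,q_z(y)<\max\{q_+(y),q_-(y)\}$, the upper limit being taken along an enumeration of $Z$.*

*Then there is a $C^\infty$ Legendre function $f\colon\mathcal H\to\mathbb R$, bounded on bounded sets and strongly convex near each point, such that $f(z)=\varphi(z)$ and $\nabla f(z)=z^*$ for all $z\in Z$. If all the $\kappa_k$ equal $\kappa$, then $f-\kappa\|\cdot\|^2$ is convex.*

*Proof.* Choose $\varepsilon_k\in\,]0,1]$ tending to $0$ and no larger than the infima in (a). Let $\theta$ be a $C^\infty$ convex function on $\mathbb R$ which vanishes on $]-\infty,-1]$, has a positive derivative elsewhere, and satisfies $\theta(0)=1$. Set
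$$q=\sup_{k\in K}q_k\quad\text{and}\quad\Phi(y,t)=\sum_{k\in K}\theta\big((q_k(y)-t)/\varepsilon_k\big).$$
By (b), the supremum is attained at every point. The $q_k$ are equi-Lipschitz on bounded sets, so (b) also shows that the sum has finitely many nonzero terms near each $(y,t)$ with $t\ge q(y)$. At such points, $\partial_t\Phi<0$ whenever $\Phi>0$. Moreover, $\Phi(y,t)>1$ for $t<q(y)$, $\Phi(y,q(y))\ge1$, and $\Phi(y,q(y)+1)=0$.

Thus $\Phi(y,f(y))=1$ defines a function with $q\le f\le q+1$, which is $C^\infty$ by the implicit function theorem. Its epigraph $\{\Phi\le1\}$ is convex. Subtracting $\kappa\|\cdot\|^2$ from every $q_k$ subtracts it from $f$, which gives the last assertion. Since $f$ depends locally on finitely many $q_k$, the same observation gives local strong convexity. Being smooth, strictly convex, and supercoercive, $f$ is Legendre.

Finally, $\Phi(z,\varphi(z))=1$ for $z\in Z$, so $f(z)=\varphi(z)=q_z(z)$. Since $f\ge q_z$, we get $\nabla f(z)=z^*$. $\square$

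## 3. Orbits and affine minorants

We work with an inexact version of (1.2). Fix $\sigma\in[0,1[$.

**Algorithm 3.1.** *At iteration $n$, choose $(u_n,a_n)\in\operatorname{gr}A_{\mathrm i(n)}$ with $u_n\in U$ and*
$$(\forall y\in\mathcal X)\quad\gamma_n\langle u_n-y,a_n\rangle+(1-\sigma)D(u_n,x_n)\le D(y,x_n).\tag{3.1}$$
*Let $x_{n+1}$ be the $D$-projection of $x_0$ onto $H(x_0,x_n)\cap\{y\mid\langle y-u_n,a_n\rangle\le0\}$.*

**Remark 3.2.** Suppose that $z_n\in U$ satisfies $\nabla f(z_n)=\nabla f(x_n)-\gamma_na_n$. Then
$$D(y,x_n)-\gamma_n\langle u_n-y,a_n\rangle=D(y,z_n)+D(u_n,x_n)-D(u_n,z_n).$$
So (3.1) reads $D(u_n,z_n)\le\sigma D(u_n,x_n)$, which is the relative error criterion of [17]. The choice $z_n=u_n$ is always available and gives (1.2).

Replacing $f$ by $D(\cdot,x_0)$ changes neither $D$ nor the algorithm. In this section and in the proof of Theorem 4.1, we therefore assume that $f(x_0)=0$ and $\nabla f(x_0)=0$. Then $f$ is nonnegative and coercive, and $\overline x$ minimizes $f$ over $S$. Set
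$$r_n=f(x_n),\qquad h_n=\langle\cdot-x_n,\nabla f(x_n)\rangle,\qquad b_n=\langle u_n-\cdot\,,a_n\rangle .$$
Thus $x_{n+1}$ minimizes $f$ subject to $h_n\ge0$ and $b_n\ge0$. By monotonicity,
$$(\forall(y,y^*)\in\operatorname{gr}A_{\mathrm i(n)})\quad b_n(y)\ge\langle u_n-y,y^*\rangle.\tag{3.2}$$

**Proposition 3.3.** *Algorithm 3.1 generates an infinite sequence in $U$, and the following hold.*

(i) *The functions $h_n$ and $b_n$ are nonnegative on $S$. There are $\alpha_n,\beta_n\ge0$, with $\alpha_0=0$, such that $h_{n+1}=\alpha_nh_n+\beta_nb_n$.*

(ii) *$r_n+h_n\le f$ and $r_n+h_n+\gamma_nb_n\le f$.*

(iii) *$(1-\sigma)D(u_n,x_n)\le D(x_{n+1},x_n)\le r_{n+1}-r_n$, and $(r_n)$ increases to a limit $r\le f(\overline x)$.*

(iv) *$(x_n)$ is bounded in $\mathcal X$, while $(h_n)$ and $(\gamma_nb_n)$ are bounded in $\mathcal A$.*

(v) *If $0\notin A_{\mathrm i(n)}x_n$, then $r_{n+1}>r_n$ and $\beta_n>0$.*

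*Proof.* (i): We have $h_0=0$, and $b_n\ge0$ on $S$ by (3.2). If $h_n\ge0$ on $S$, then the feasible set of step $n$ contains $\overline x\in U$, so $x_{n+1}$ is a well-defined point of $U$. Farkas' lemma gives multipliers $\alpha_n,\beta_n\ge0$ such that $\alpha_nh_n+\beta_nb_n$ has slope $\nabla f(x_{n+1})$ and vanishes at $x_{n+1}$. This function is $h_{n+1}$, which is therefore nonnegative on $S$.

(ii): Use $D(\cdot,x_n)=f-r_n-h_n$ and (3.1).

(iii): Evaluate (3.1) and the last identity at $x_{n+1}$, and evaluate (ii) at $\overline x$.

(iv): The first claim follows from coercivity. The affine minorants in (ii) are nonnegative at $\overline x$, and $f$ is bounded above on a ball around $\overline x$. Hence they are bounded in $\mathcal A$.

(v): If $\beta_n=0$, then $r_{n+1}+\alpha_nh_n\le f$, and evaluation at $x_n$ gives $r_{n+1}=r_n$. If $r_{n+1}=r_n$, then $u_n=x_n$ by (iii). In that case (3.1) says that $x_n$ minimizes $D(\cdot,x_n)+\gamma_n\langle\cdot,a_n\rangle$, so $a_n=0$. $\square$

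The next lemma is the argument of [2, Thm. 4.7], carried out in the weak topology.

**Lemma 3.4.** *Suppose that $f$ is weakly consistent, that Condition 1.1 holds, and that $b_n\to0$ pointwise. Then $D(x_n,\overline x)\to0$.*

*Proof.* By Proposition 3.3(iii) and (iv), $x_{n+1}-x_n\rightharpoonup0$ and $u_n-x_n\rightharpoonup0$. Let $x_{k_n}\rightharpoonup x$ and fix $i\in I$. Choose $p_n\in[k_n,k_n+M_i-1]$ with $\mathrm i(p_n)=i$. Then $u_{p_n}\rightharpoonup x$, and (3.2) gives $\langle y-x,y^*\rangle\ge0$ for all $(y,y^*)\in\operatorname{gr}A_i$. By maximality, $0\in A_ix$.

Since $f(x)\le r\le f(\overline x)$, it follows that $x=\overline x$ and $r=f(\overline x)$. Thus $x_n\rightharpoonup\overline x$ and $f(x_n)\to f(\overline x)$, whence $D(x_n,\overline x)\to0$. $\square$

## 4. Main results

### 4.1. One operator

**Theorem 4.1.** *Suppose that $(A_i)_{i\in I}$ consists of a single operator $A$, that $f$ is weakly consistent, and that $\gamma=\inf\gamma_n>0$. Then every orbit of Algorithm 3.1 satisfies $D(x_n,\overline x)\to0$. If $f$ is consistent, then $x_n\to\overline x$.*

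*Proof.* The last assertion follows from the first. Put $B=\{y\mid f(y)\le r\}$. Since $u_n-x_n\rightharpoonup0$, the sequence $(u_n)$ is bounded and its weak cluster points lie in $B$. The sequence $(b_n)$ is bounded in $\mathcal A$, and (3.2) yields
$$(\forall j,k\in\mathbb N)\quad b_k(u_j)+b_j(u_k)\ge0.\tag{4.1}$$
Call $(h,b)$ a *limit pair* if it is the pointwise limit of a subsequence of $(h_n,b_n)$.

*Step 1: a contact principle.* We claim that every limit pair satisfies
$$\big(z\in B,\ \ h(z)\ge0,\ \ b(z)\ge0\big)\quad\Rightarrow\quad b=0.\tag{4.2}$$
By Proposition 3.3(ii) and the inequality $\gamma\le\gamma_n$, both $r+h$ and $r+h+\gamma b$ are affine minorants of $f$. Under the premises of (4.2), both equal $f(z)$ at $z$. As $\partial f(z)$ has at most one element, they coincide, which proves (4.2).

If $r=f(\overline x)$, then (4.2) applies with $z=\overline x$ to every limit pair. Hence $b_n\to0$ pointwise, and Lemma 3.4 finishes the proof.

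From now on we suppose that $r<f(\overline x)$ and seek a contradiction. No $x_n$ is then a zero of $A$. By Proposition 3.3(v) and (ii),
$$\beta_n>0\quad(n\ge0)\qquad\text{and}\qquad h_n(x_0)\le-r_1<0\quad(n\ge1).\tag{4.3}$$

*Step 2: test points.* We claim that, for every $\rho\in\,]r,f(\overline x)[$, there is a point $y_\rho$ such that
$$f(y_\rho)\le\rho\quad\text{and}\quad\underline{\lim}\,b_n(y_\rho)>0.\tag{4.4}$$
(The points constructed here lie on the classical Browder–Tikhonov regularization path of $A$.)

Let $C=\{y\mid f(y)\le\rho\}$, and let $u$ be a weak cluster point of $(u_n)$. By Lemma 2.1(iii), the segment $[u,\overline x]$ lies in the closure of $\operatorname{dom}A$. For small $t>0$, the point $(1-t)u+t\overline x$ lies in $U\cap\{f<\rho\}\subset\operatorname{int}C$. Hence $\operatorname{dom}A$ meets $\operatorname{int}C$.

By Lemma 2.1(i) and (ii), the sum of $A$ and the normal cone operator of the bounded set $C$ has a zero $y_\rho$. Thus, for some $a\in Ay_\rho$, the point $y_\rho$ minimizes $\langle\cdot,a\rangle$ over $C$. Since $f(x_0)<\rho$, there is a Lagrange multiplier $\lambda\ge0$ such that
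$$(\forall z\in\operatorname{dom}f)\quad\langle z-y_\rho,a\rangle\ge\lambda\big(\rho-f(z)\big).$$
By monotonicity, $\langle\overline x-y_\rho,a\rangle\le0$. If $\lambda=0$, this forces $a=0$ because $\overline x\in U$. Then $y_\rho\in S$, which is impossible since $f(y_\rho)<f(\overline x)$. So $\lambda>0$, and (3.2) gives
$$\underline{\lim}\,b_n(y_\rho)\ge\underline{\lim}\,\langle u_n-y_\rho,a\rangle\ge\lambda(\rho-r)>0 .$$

In particular, $b\ne0$ for every limit pair. It therefore suffices to find one limit pair and one point $z$ that satisfy the premises of (4.2).

*Step 3: unrolling the recursion.* Suppose that only finitely many $\alpha_n$ vanish, and let $N$ be the last index with $\alpha_N=0$. Set $\pi_{N+1}=1$, $\pi_{n+1}=\alpha_n\pi_n$ for $n>N$, and $\omega_k=\beta_k/\pi_{k+1}>0$ for $k\ge N$. By Proposition 3.3(i),
$$(\forall n>N)\quad h_n=\pi_nm_n,\quad\text{where}\quad m_n=\sum_{k=N}^{n-1}\omega_kb_k.\tag{4.5}$$
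If $\sum\omega_k<+\infty$, then $(m_n)$ converges in norm to some $m\in\mathcal A$. The next three steps cover all possibilities.

*Step 4: infinitely many $\alpha_n$ vanish, or $\sum\omega_k=+\infty$.* For each $\rho$, (4.4) implies that $h_n(y_\rho)\ge0$ for all large $n$. In the first case this follows from Proposition 3.3(i), and in the second from (4.5). Take any limit pair $(h,b)$. Then $h(y_\rho)\ge0$ and $b(y_\rho)\ge0$ for every $\rho$. A weak cluster point $z$ of $y_\rho$ as $\rho\downarrow r$ satisfies the premises of (4.2).

*Step 5: $\sum\omega_k<+\infty$ and $m\ne0$.* Here $(\pi_n)$ is bounded. Hence, along a subsequence, $h_n\to h$ in norm, $b_n\to b$ pointwise, and $x_n\rightharpoonup z\in B$. Then $h(z)=\lim h_n(x_n)=0$. Since also $u_n\rightharpoonup z$, letting first $k$ and then $j$ tend to infinity along this subsequence in (4.1) gives $b(z)\ge0$. The premises of (4.2) hold.

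*Step 6: $\sum\omega_k<+\infty$ and $m=0$.* We have
$$\sum_{j,k\ge N}\omega_j\omega_k\big(b_k(u_j)+b_j(u_k)\big)=2\sum_{j\ge N}\omega_jm(u_j)=0 .$$
So equality holds in (4.1) for all $j,k\ge N$. For $n>N$, form the tail averages
$$t_n=\sum_{k\ge n}\omega_k,\qquad\widetilde b_n=\frac1{t_n}\sum_{k\ge n}\omega_kb_k,\qquad\widetilde u_n=\frac1{t_n}\sum_{k\ge n}\omega_ku_k .$$
With $\Theta_n=\pi_nt_n$, we obtain, for $n,l>N$,
$$h_n=-\Theta_n\widetilde b_n\quad\text{and}\quad\widetilde b_n(\widetilde u_l)=-\widetilde b_l(\widetilde u_n).\tag{4.6}$$
Evaluating the first identity at $y_\rho$ and at $x_0$, and using (4.4) and (4.3), we see that $(\Theta_n)$ is bounded and bounded away from $0$. Since $h_n\le r-r_n$ on $B$, it follows that
$$(\forall y\in B)\quad\underline{\lim}\,\widetilde b_n(y)\ge0.\tag{4.7}$$

The weak cluster points of $(\widetilde u_n)$ lie in the closed convex set $B$, because for every $x^*\in\mathcal X^*$,
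$$\overline{\lim}\,\langle\widetilde u_n,x^*\rangle\le\overline{\lim}\,\langle u_n,x^*\rangle\le\sup_{y\in B}\langle y,x^*\rangle.$$
Choose a subsequence along which $\widetilde u_l\rightharpoonup z\in B$ and $\widetilde b_l\to\widetilde b$ pointwise. By (4.7), $\widetilde b\ge0$ on $B$. By (4.6), $\widetilde b_n(z)=-\widetilde b(\widetilde u_n)$ for every $n>N$. Hence $\overline{\lim}\,\widetilde b_n(z)\le0$, and (4.7) gives $\widetilde b_n(z)\to0$.

Consequently, $h_n(z)\to0$ and $\overline{\lim}\,b_n(z)\ge0$. A limit pair taken along a subsequence that realizes this upper limit satisfies the premises of (4.2).

Every case contradicts Step 2, so $r=f(\overline x)$. $\square$

### 4.2. Two operators

**Theorem 4.2.** *On a separable Hilbert space, there exist a strongly convex $C^\infty$ function $f$ which is bounded on bounded sets, proper l.s.c. convex functions $g_1$ and $g_2$ with a common minimizer, and a point $x_0$, with the following property. Run (1.2) with $A_1=\partial g_1$, $A_2=\partial g_2$, $\gamma_n\equiv1$, and the control $1,2,1,2,\dots$ Then $(x_n)$ converges weakly to a point outside $S$, and $\operatorname{dist}(x_n,S)\ge1/5$ for all $n\ge2$.*

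Such an $f$ is Legendre and consistent, so all the hypotheses of [2, Cor. 5.7] other than (1.3) are met. In the construction, $A_1$ carries the orbit along a sequence with no strong cluster point. Near this sequence, $\nabla f$ changes by a fixed amount over shorter and shorter distances, so that the steps taken for $A_2$ hardly move the iterates.

*Proof.* Let $\mathcal X=\mathbb R\times\mathbb R\times\ell_2$, with generic point $y=(s,t,w)$. Put $e=(1,0,0)$, $d=(0,1,0)$, and $\mu=1/16$. The parameter $\eta>0$ will be taken sufficiently small, and the constants implied by $O(\cdot)$ are absolute.

*Step 1: a guiding sequence.* By Güler's example [8] (see also [3]), there are a proper l.s.c. convex function $g$ on $\ell_2$ and a sequence $(w_k)_{k\ge1}$ with $w_k-w_{k+1}\in\partial g(w_{k+1})$ which converges weakly, but not strongly, to a minimizer of $g$. After a translation and a dilation, this minimizer is $0$ and $\|w_1\|\le\eta$.

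Monotonicity gives $\langle w_k-w_{k+1},w_{k+1}\rangle\ge0$. Also $w_k\ne w_{k+1}$, since otherwise the sequence would be eventually constant. Hence
$$0<\langle w_k-w_{k+1},w_k\rangle\le\|w_k\|^2-\|w_{k+1}\|^2 .$$
So $\|w_k\|$ decreases strictly to some $\varrho>0$. Since $\|w_j-w_k\|^2\to\|w_k\|^2+\varrho^2$ as $j\to+\infty$, the numbers $\delta_k=\inf_{j\ne k}\|w_j-w_k\|$ are positive. Set
$$\tau_k=1+\sum_{i<k}\langle w_i-w_{i+1},w_i\rangle,\qquad p_k=(0,\tau_k,w_k),$$
$$\xi_k=(0,1,w_k),\qquad\varphi_k=\tau_k+\frac{\|w_k\|^2-1}2 .$$
Then $|\tau_j-\tau_k|\le2\eta\|w_j-w_k\|$ and, for every $\nu\in\mathbb R$,
$$\varphi_j-\varphi_k-\langle p_j-p_k,\xi_k+\nu e\rangle=\tfrac12\|w_j-w_k\|^2.\tag{4.8}$$
Choose $0<\varepsilon_k\le\eta\delta_k^2$ with $\varepsilon_{k+1}\le\varepsilon_k/2$.

*Step 2: the prescribed data.* We now prescribe points $z$, values $\varphi(z)$, and gradients $z^*$. For $k\ge1$, put
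$$\zeta_k=\sum_{i>k}\frac{\varepsilon_i(2\xi_i-3e)}{\prod_{l=k+1}^i(1-2\varepsilon_l)}=O(\varepsilon_{k+1}),\qquad x_{2k}^*=\xi_k+\zeta_k,\qquad x_{2k+1}^*=\xi_{k+1}+\zeta_k .$$
These vectors satisfy
$$x_{2k+1}^*-x_{2k}^*=(0,0,w_{k+1}-w_k),\qquad x_{2k+2}^*=(1-2\varepsilon_{k+1})x_{2k+1}^*+3\varepsilon_{k+1}e.\tag{4.9}$$
For $k\ge1$, let $x_{2k}=(\varepsilon_k,t_{2k},w_k)$ and $x_{2k+1}=(0,t_{2k+1},w_{k+1})$, where the $t_n$ are determined by
$$(\forall n\ge2)\quad\langle x_{n+1}-x_n,x_n^*\rangle=0,\qquad\text{and}\qquad\lim t_n=\lim\tau_k.\tag{4.10}$$
This is possible because the orthogonality relations determine the increments, and give
$$t_{2k+1}-t_{2k}=\tau_{k+1}-\tau_k+O(\varepsilon_k),\qquad t_{2k+2}-t_{2k+1}=O(\varepsilon_{k+1}).$$

For $k\ge2$, let $u_{2k-1}$ be the point of the line $x_{2k}+\mathbb Rd$ such that $\langle u_{2k-1}-x_{2k-1},x_{2k-1}^*\rangle=\varepsilon_k$, and put $u_{2k-1}^*=x_{2k-1}^*+\mu e$. Define the clusters $Z_1=\{x_2\}$ and $Z_k=\{x_{2k-1},u_{2k-1},x_{2k}\}$ for $k\ge2$. On them, set
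$$\varphi(x_{2k-1})=\varphi_k,\qquad\varphi(u_{2k-1})=\varphi_k+\varepsilon_k+\varepsilon_k^2,\qquad\varphi(x_{2k})=\varphi_k+2\varepsilon_k^2 .$$
For each $z\in Z_k$ there is $\nu\in\{0,\mu\}$ such that
$$z=p_k+O(\varepsilon_k),\qquad\varphi(z)=\varphi_k+O(\varepsilon_k),\qquad z^*=\xi_k+\nu e+O(\varepsilon_k).\tag{4.11}$$

Three initial points remain. Let $x_0=x_0^*=0$ and $x_1=x_1^*=(\frac14,\frac12,0)$. Let $u_1=(\frac14,t,0)$, with $t$ determined by $\langle u_1-x_2,x_2^*\rangle=0$, and let $u_1^*=x_1^*+x_2^*/2$. At these three points, put $\varphi=\|\cdot\|^2/2$. Let $Z$ consist of them and all the clusters.

*Step 3: strong convexity of the data.* Put $\Delta(z,z')=\varphi(z)-\varphi(z')-\langle z-z',z'^*\rangle$. We claim that, for small $\eta$, there is $\kappa>0$ such that
$$(\forall z,z'\in Z)\quad\Delta(z,z')\ge2\kappa\|z-z'\|^2.\tag{4.12}$$

First consider one cluster. Write $(x,u,x')=(x_{2k-1},u_{2k-1},x_{2k})$ and $\varepsilon=\varepsilon_k$. We have
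$$\langle x'-x,x^*\rangle=0,\qquad\langle u-x,x^*\rangle=\langle u-x,e\rangle=\langle x'-x,e\rangle=\varepsilon.$$
With (4.9), this gives
$$\Delta(u,x)=\Delta(x',u)=\Delta(x,x')=\Delta(u,x')=\varepsilon^2,\qquad\Delta(x',x)=2\varepsilon^2,\qquad\Delta(x,u)=\mu\varepsilon-\varepsilon^2 .$$
All six numbers are at least $\varepsilon^2$, while the cluster has diameter $O(\varepsilon)$.

Next let $z\in Z_j$ and $z'\in Z_k$ with $j\ne k$. Since $\varepsilon_j+\varepsilon_k\le2\eta\|w_j-w_k\|^2$, (4.8) and (4.11) yield
$$\Delta(z,z')=\big(\tfrac12+O(\eta)\big)\|w_j-w_k\|^2,\qquad\|z-z'\|=O(\|w_j-w_k\|).$$

Finally, consider pairs of distinct points of which at least one is initial. As $\eta\to0$, both $u_1$ and $u_1^*$ tend to $(\frac14,1,0)$. Uniformly over the clusters, the points tend to $d$, the values to $1/2$, and the gradients to $d$ or $d+\mu e$. For the limiting data, $\Delta(z,z')\ge\|z-z'\|^2/2-\mu/4\ge1/64$. Hence these gaps are bounded away from $0$ for small $\eta$, and (4.12) follows.

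*Step 4: the kernel.* Define $q_z$ as in Lemma 2.2, with $\kappa_z=\kappa$. By (4.12),
$$\varphi(z)-q_{z'}(z)\ge\kappa\|z-z'\|^2.\tag{4.13}$$
For fixed $z\in Z$, the lower limit of $\|z-z'\|$ as $z'$ runs through $Z$ is at least $\varrho$. Thus (4.13) gives hypothesis (a) for every index in $Z$.

By (4.11) and the relations $w_k\rightharpoonup0$ and $\|w_k\|\to\varrho$, the sequences $(q_{x_n})$ and $(q_{u_{2k-1}})$ converge pointwise. Each limit is the sum of a continuous affine function and $\kappa\|\cdot\|^2$. By (4.13), both limits are at most $\varphi-\kappa\varrho^2$ on $Z$. Adding $\kappa\varrho^2/2$ to them produces functions $q_+$ and $q_-$ which satisfy (a) and (b). Lemma 2.2 now provides a strongly convex $f$ with the prescribed values and gradients.

*Step 5: the operators and the orbit.* Let $h_n=\langle\cdot-x_n,x_n^*\rangle$, so that $H(x_0,x_n)=\{h_n\ge0\}$. Define
$$g_1(y)=g(w)+\max\{0,-h_1(y)\},\qquad g_2(y)=\max\big\{0,\ \mu(\tfrac14-s),\ -h_2(y)/2\big\}.$$
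As $\eta\to0$, $h_1\to3/16$ and $h_2\to0$ uniformly over the clusters. For small $\eta$, therefore, $h_1>0$ on the clusters, and the middle term of $g_2$ attains the maximum there. Both functions are minimal at $(\frac14,2,0)$, and $S\subset\{s\ge\frac14\}$.

We check that $(x_n)$ is the orbit of (1.2).

- *$n=0$.* Since $0\in\partial g(0)$ and $h_1(x_1)=0$, we have $-x_1^*\in\partial g_1(x_1)$. So the resolvent point is $x_1$, which is also the next iterate.
- *$n=1$.* All three terms of $g_2$ vanish at $u_1$, so $x_1^*-u_1^*=-x_2^*/2\in\partial g_2(u_1)$. Moreover, $H(x_1,u_1)=\{h_2\ge0\}$. The point $x_2$ minimizes $f$ over this half-space, and $h_1(x_2)>0$.
- *$n=2k\ge2$.* By (4.9), $x_n^*-x_{n+1}^*\in\partial g_1(x_{n+1})$, so the resolvent point is $x_{n+1}$. By (4.10), it lies on the boundaries of both half-spaces. Its gradient is the sum of their inner normals $x_n^*$ and $x_{n+1}^*-x_n^*$, so it is the next iterate.
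- *$n=2k-1\ge3$.* Here $x_n^*-u_n^*=-\mu e\in\partial g_2(u_n)$ and $H(x_n,u_n)=\{s\ge\varepsilon_k\}$. The point $x_{n+1}$ lies on the boundaries of both half-spaces. By (4.9), its gradient is a positive combination of their inner normals $x_n^*$ and $e$, so it is the next iterate.

Finally, $x_n\rightharpoonup(0,\lim\tau_k,0)\notin S$, and $\operatorname{dist}(x_n,S)\ge\frac14-\varepsilon_1\ge\frac15$ for $n\ge2$. $\square$

**Remark 4.3.** A step for the zero operator leaves the iterate unchanged. Adjoining zero operators therefore gives a counterexample, under a suitable control satisfying Condition 1.1, for every countable $I$ with at least two elements.

## 5. Applications

### 5.1. Kernels for one operator

The first consequence removes uniform smoothness from the theorem of Kamimura and Takahashi [10].

**Corollary 5.1.** *Let $\mathcal X$ be uniformly convex with a Gâteaux differentiable norm, let $f=\|\cdot\|^2/2$, and let $A$ be a maximal monotone operator with a zero. If $\inf\gamma_n>0$, then every orbit of Algorithm 3.1 for $A$ converges strongly to $\overline x$.*

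*Proof.* The function $f$ is Legendre [1, Lemma 6.2(iii)] and consistent [10]. Apply Theorem 4.1. $\square$

**Remark 5.2.** Every strongly convex Legendre function on a Hilbert space is consistent. Theorem 4.1 therefore gives strong convergence for such kernels whatever their domain, for instance for $-\ln(1-\|\cdot\|^2)$ on the open unit ball.

**Remark 5.3.** A consistent function is uniformly convex on some ball, which forces $\mathcal X$ to be superreflexive [4]. Weakly consistent functions, in contrast, exist on every separable reflexive space. Take an equivalent Gâteaux differentiable norm $|||\cdot|||$ and a dense sequence $(e_k^*)$ in the unit ball of $\mathcal X^*$, and set
$$f=\tfrac12|||\cdot|||^2+\sum_k2^{-k}\langle\cdot,e_k^*\rangle^2 .$$
This function is Legendre. It is weakly consistent because
$$D(y,z)\ge\tfrac12\big(|||y|||-|||z|||\big)^2+\sum_k2^{-k}\langle y-z,e_k^*\rangle^2 .$$
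The series defining $f$ is weakly sequentially continuous. The conclusion of Theorem 4.1 thus reads $x_n\rightharpoonup\overline x$ and $|||x_n|||\to|||\overline x|||$. Convergence is strong if $|||\cdot|||$ has the Kadec–Klee property, and such smooth norms exist on every reflexive space [6].

### 5.2. Several operators with large steps

The obstruction in Theorem 4.2 disappears when the step sizes tend to infinity.

**Corollary 5.4.** *Let $I$ be countable. Suppose that $f$ is weakly consistent, that Condition 1.1 holds, and that $\gamma_n\to+\infty$. Then every orbit of Algorithm 3.1 satisfies $D(x_n,\overline x)\to0$. If $f$ is consistent, then $x_n\to\overline x$.*

*Proof.* By Proposition 3.3(iv), $b_n\to0$ in $\mathcal A$. Apply Lemma 3.4. $\square$

### 5.3. The role of weak consistency

Weak consistency cannot be deleted from Theorem 4.1, nor replaced by local strong convexity.

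**Example 5.5.** On $\ell_2$ there are a $C^\infty$ Legendre function $f$, strongly convex near each point, a Lipschitz convex function $g$ with a minimizer, and a point $x_0$, such that the orbit of (1.2) for $A=\partial g$ and $\gamma_n\equiv1$ satisfies $x_n\rightharpoonup x_0$ and $\operatorname{dist}(x_n,S)\ge1$ for all $n$.

*Proof.* Let $(e_n)_{n\ge0}$ be an orthonormal basis. Put $r_n=-2^{-n-2}$ and $d_n=2^{-n-4}$ for $n\ge0$, and $h_n=\langle\cdot,e_0+e_n\rangle$ for $n\ge1$. Let $Z$ consist of
$$x_0=-e_0,\qquad x_1=e_1-e_0,\qquad x_n=e_{n-1}+e_n-e_0\ \ (n\ge2),$$
$$u_n=e_0+e_n-e_{n+1}\ \ (n\ge1).$$
Prescribe $\varphi(z)$ and $z^*$ as the value at $z$ and the slope of the affine function $L_z$, where
$$L_{x_0}=r_0,\qquad L_{x_n}=r_n+h_n,\qquad L_{u_n}=r_n+d_n+h_n+h_{n+1}/4\qquad(n\ge1).$$
The number $h_n(x_m)$ equals $0$ if $m\in\{n,n+1\}$, and $-1$ otherwise. The number $h_n(u_m)$ equals $2$ if $m=n$, $0$ if $m=n-1$, and $1$ otherwise. Hence the gaps $\Delta(z,z')=\varphi(z)-L_{z'}(z)$ satisfy
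$$\Delta(x_{n+1},x_n)=2d_n,\qquad\Delta(u_n,x_n)=\Delta(x_{n+1},u_n)=d_n,$$
and all other gaps between distinct points are at least $1/8$.

Since $\|z\|^2\le3$ on $Z$, Lemma 2.2 applies with $\kappa_{x_n}=\kappa_{u_n}=d_n/24$ and
$$q_-=\langle\cdot,e_0\rangle+\tfrac18+\tfrac1{24}\|\cdot\|^2,\qquad q_+=\tfrac54\langle\cdot,e_0\rangle+\tfrac18+\tfrac1{24}\|\cdot\|^2 .$$
Let $f$ be the resulting function, and set
$$g=\max\Big\{0,\ \tfrac14-h_1,\ \sup_{n\ge2}(-h_n/4)\Big\}.$$
At $x_1$, the term $\frac14-h_1$ attains the maximum, so the first iterate is $x_1$. For $n\ge1$, the term $-h_{n+1}/4$ attains the maximum at $u_n$. Hence $u_n$ is the resolvent point of $x_n$, and $H(x_n,u_n)=\{h_{n+1}\ge0\}$. The point $x_{n+1}$ minimizes $f$ over this half-space and satisfies $h_n(x_{n+1})=0$, so it is the next iterate.

Finally, $e_0\in S=\{g=0\}\subset\{\langle\cdot,e_0\rangle\ge0\}$, whereas $\langle x_n,e_0\rangle=-1$ and $x_n\rightharpoonup-e_0=x_0$. $\square$
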